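\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}{Note}

\newcommand{\GI}{G_{\mathrm{I}}}
\newcommand{\GII}{G_{\mathrm{II}}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Low Degrees First: Distributed Maximal Independent Set\\ on Scale-Free Inhomogeneous Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Heydari, Taheri and Kavousi states that a maximal independent set (MIS) of an inhomogeneous random graph with power-law weights can be computed in $O(\log n/\log\log n)$, and even in $O(\log^{2/3}n)$, rounds of the LOCAL model. We give a short, self-contained proof of a stronger statement: for every fixed exponent $\beta>1$, $O(\sqrt{\log n})$ rounds suffice with probability $1-O(1/n)$. For $\beta>2$ the algorithm solves the vertices of low degree first, and a first-moment count shows that only components of small diameter remain. For $\beta\le2$ the components of the graph already have bounded diameter. No result on arboricity, distances or distributed MIS is imported. If a known MIS algorithm for small degrees is used as a subroutine, the same argument gives $\poly(\log\log n)$ rounds with high probability.
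\end{abstract}

\section{Introduction}

\subsection{Scale-free networks}
A network is called scale-free when the proportion of its vertices of degree $d$ decays like $d^{-\beta}$. A standard way to generate one is to give the vertices power-law weights and to join each pair independently, with probability roughly proportional to the product of the two weights \cite{CL,FK,Hofstad}. These inhomogeneous random graphs have hubs of polynomial degree, which slow down general distributed algorithms. For $\beta>2$ they also have linearly many vertices of very small degree. We use the second feature to remove the first.

\subsection{Distributed MIS}
The algorithms of Luby \cite{Luby} and of Alon, Babai and Itai \cite{ABI} find an MIS of any $n$-vertex graph in $O(\log n)$ rounds. Khoury and Schild \cite{KS} recently showed that general graphs require $\Omega(\log n/\log\log n)$ rounds. Faster algorithms exist when the maximum degree or the arboricity is small \cite{BEPS,Ghaffari}.

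Heydari, Taheri and Kavousi \cite{HTK} studied inhomogeneous random graphs with power-law weights. Their Theorems 4.9 and 3.5 give the bounds $O(\log n/\log\log n)$ and $O(\log^{2/3}n)$ with probability $1-o(1)$. Their Corollary 3.4 gives the second bound with high probability for $\beta\ge3$. For the first bound they solve the high-degree vertices first, arguing that these induce another scale-free network. For the second they estimate the degeneracy and invoke the bounded-arboricity algorithm of Barenboim, Elkin, Pettie and Schneider \cite{BEPS}. For $\beta<3$, both arguments quote a diameter bound of $O(\log\log n)$. That step is problematic: in the power-law graphs of Chung and Lu \cite{CL} with $2<\beta<3$, the average distance has order $\log\log n$, but the diameter has order $\log n$.

The idea of letting low-degree vertices eliminate their neighbors is not new. It underlies the leaf-removal rule of Karp and Sipser \cite{KSi} and the analysis of vertex cover on hyperbolic random graphs in \cite{BFFK}. Two recent papers use it for distributed MIS and are the closest to ours in method. Maus, Ruff, Simons and Skretas \cite{MRSS} combine it with geometric separators to obtain $\tilde O(\log^{5/3}\log n)$ rounds on threshold hyperbolic random graphs. Dey, Dufoulon, Moses and Pandurangan \cite{DDMP} let low-degree helpers dominate high-degree vertices and then gather what remains. They obtain $O(\sqrt{\log n})$ rounds on any graph perturbed by $G(n,p)$, where $p$ is a large multiple of $(\log n)/n$. Neither theorem covers our graphs with $\beta>2$, which have no geometry and only $O(n)$ edges in expectation.

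\subsection{Contributions}
All results concern the LOCAL model and the random graphs of Definition \ref{def:model}, with a fixed exponent $\beta>1$.
\begin{itemize}
\item We prove that an MIS can be computed in $O(\sqrt{\log n})$ rounds with probability $1-O(1/n)$ (Theorem \ref{thm:main}). This implies all three statements of \cite{HTK} quoted above.
\item The proof needs no tools beyond the inequalities of Markov and Chebyshev. One argument (Lemma \ref{lem:key}) handles every $\beta>2$, with no distinction at $\beta=3$. The auxiliary statements of \cite{HTK} on degeneracy and on the high-degree subgraph become unnecessary, and we do not reprove them.
\item With one cited subroutine, the same lemma gives $\poly(\log\log n)$ rounds with high probability (Theorem \ref{thm:fast}).
\end{itemize}

\subsection{Structure of the paper}
Section \ref{sec:prelim} fixes the model and proves two standard facts. Section \ref{sec:main} proves the main theorem. Section \ref{sec:fast} derives the faster bound, and Section \ref{sec:end} concludes.

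\section{Preliminaries}\label{sec:prelim}
In the LOCAL model, the vertices have distinct identifiers and private random bits. In each synchronous round they exchange messages of any size with their neighbors. As in \cite{HTK}, they know $n$ and $\beta$. We write $N(S)$ for the set of neighbors of a vertex set $S$, and $G-S$ for the graph obtained by deleting $S$. The symbol $\log$ means $\log_2$, and $n$ is always sufficiently large. An event holds with high probability (w.h.p.) if it fails with probability $n^{-\Omega(1)}$.

\begin{definition}
(Maximal independent set) A set $M$ of pairwise non-adjacent vertices of $G=(V,E)$ is an MIS if $M\cup N(M)=V$.
\end{definition}

\begin{definition}\label{def:model}
(Scale-free inhomogeneous random graph) Fix $\beta>1$ and $0<a\le1\le b$, and put $\gamma=1/(\beta-1)$. Give vertex $i\in V=\{1,\dots,n\}$ the weight $w_i=(n/i)^{\gamma}$. We write $G_{sf}(\beta)$ for any random graph on $V$ whose edges appear independently, with probabilities satisfying
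\begin{equation}\label{eq:p}
a\min\Big\{1,\frac{w_uw_v}{n}\Big\}\le p_{uv}\le b\,\frac{w_uw_v}{n}.
\end{equation}
All constants below may depend on $\beta$, $a$ and $b$.
\end{definition}

\begin{note}
This covers the model of \cite{HTK}. There, a fraction $\Theta(w^{1-\beta})$ of the weights are at least $w$, and the $i$th largest weight is $\Theta((n/i)^\gamma)$. Constant factors in the weights only change $a$ and $b$. The probability $p_{uv}$ is bounded there by constant multiples of $x$ and of $x/(1+x)$, where $x=w_uw_v/n$. Whichever of these is taken as the lower bound, \eqref{eq:p} follows.
\end{note}

If all components of a subgraph have diameter at most $r$, then in $O(r)$ rounds each vertex can learn its whole component, together with the data stored there. The vertices of a component can then all run the same greedy procedure in order of identifiers. We call this \emph{gathering}. Since shortest paths are induced, it applies whenever the subgraph has no induced path on $r$ vertices.

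The first standard fact is the usual count of paths.

\begin{lemma}\label{lem:paths}
Let $q_v\ge0$ and $w_v^2q_v\le\eta$ for all $v\in V$. Summing over all sequences $P$ of $k\ge1$ distinct vertices, we have
\[
\sum_P \Pr[P\text{ is a path in }G_{sf}(\beta)]\prod_{v\in P}q_v\le n(b\eta)^k .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:p}, and since $b\ge1$ and all weights are at least $1$, a sequence $P$ is a path with probability at most $n\prod_{v\in P}(bw_v^2/n)$. So each of the at most $n^k$ terms is at most $n(b\eta/n)^k$.
\end{proof}

The second fact is weaker than the known deterministic bound of $O(T+\log^*n)$ rounds \cite{BEK}. We include a proof, based on random color trials \cite{Johansson} and the shattering method \cite{BEPS}.

\begin{lemma}\label{lem:low}
Let $T\ge2\sqrt{\log n}$ be an integer. On any graph with at most $n$ vertices and maximum degree at most $T$, an MIS can be computed in $O(T)$ rounds with probability at least $1-1/n$.
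\end{lemma}
\begin{proof}
Perform $T$ trials. In each trial, every uncolored vertex proposes a uniformly random color from $\{1,\dots,2T\}$, and keeps it if no neighbor holds or proposes that color.

An induced path on $2T$ vertices contains an independent set $S$ of size $T$. Given the earlier trials and the current proposals outside $S$, each uncolored vertex of $S$ fails independently with probability at most $1/2$. Hence all of $S$ stays uncolored through all trials with probability at most $2^{-T^2}$. There are at most $nT^{2T}$ such paths, so one of them stays uncolored with probability at most $nT^{2T}2^{-T^2}\le n2^{-T^2/2}\le1/n$.

If none does, gather the components of uncolored vertices and complete the proper coloring greedily. Then, for $j=1,\dots,2T$ in turn, each vertex of color $j$ joins the independent set unless a neighbor has already joined.
\end{proof}

\section{Computing an MIS in $O(\sqrt{\log n})$ rounds}\label{sec:main}
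Let $G=G_{sf}(\beta)$. For $\beta>2$ we split the vertices at a degree threshold $T$, as in \cite{HTK}, but process the two parts in the opposite order. Phase I computes an MIS $M$ of the subgraph $\GI$ induced by the vertices of degree at most $T$ in $G$. Phase II computes an MIS of
\[
\GII=G-\big(M\cup N(M)\big)
\]
by gathering. The union of the two sets is an MIS of $G$.

The reason that $\GII$ has no long path is as follows. If a path $P$ on at most $T$ vertices survives Phase I, then every isolated vertex of $G-P$ lies in $M$. There are linearly many of these, and $P$ must avoid being adjacent to any of them. For each $v\in P$ this has probability $e^{-\Omega(w_v)}$, which cancels the heavy tail of the weights.

When $\beta>2$ we have $\gamma<1$, and the only properties of the weights that we use are
\begin{equation}\label{eq:w}
\min_v w_v\ge1,\qquad \max_v w_v=o(n),\qquad \sum_v w_v\le\mu n,
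\end{equation}
where $\mu=1/(1-\gamma)$.

\begin{lemma}\label{lem:iso}
Let $\beta>2$. There is a constant $\delta\in(0,1)$ such that $G$ has at least $\delta n$ isolated vertices with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
By \eqref{eq:w}, the set $L=\{u:w_u\le2\mu\}$ has at least $n/2$ vertices. Let $Z$ be the number of them that are isolated in $G$. For $u\in L$, every $p_{uv}$ is at most $1/2$, and $\sum_vp_{uv}\le2b\mu^2$. Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, the vertex $u$ is isolated with probability at least $4\delta:=e^{-4b\mu^2}$. Thus $E[Z]\ge2\delta n$.

For distinct $u,v\in L$, the indicators of being isolated have covariance
\[
p_{uv}\Pr[u\text{ and }v\text{ are isolated}]\le 4b\mu^2/n .
\]
Hence $\operatorname{Var}Z=O(n)$, and Chebyshev's inequality gives $\Pr[Z<\delta n]=O(1/n)$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\beta>2$. There is a constant $C\ge8$ such that the following holds for all positive integers $k,T$ with $2k\le T$ and $kT\ge C\log n$. With probability $1-O(1/n)$, for every MIS $M$ of $\GI$, the graph $\GII$ has no path on $k$ vertices.
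\end{lemma}
\begin{proof}
For a sequence $P$ of $k$ distinct vertices, let $A$ be the set of isolated vertices of $G-P$, and let $X$ be the number of edges between $P$ and $V\setminus P$. Call $P$ \emph{bad} if it is a path in $G$ and
\[
\text{(i) } |A|\ge\delta n,\qquad \text{(ii) } X\ge kT/2,\qquad \text{(iii) no edge joins $P$ to $A$.}
\]

Suppose that $G$ has at least $\delta n$ isolated vertices and that $P$ is a path in $\GII$. We claim that $P$ is bad. Since $M\cup N(M)$ contains all of $\GI$, each vertex of $P$ has degree greater than $T$ in $G$. So the isolated vertices of $G$ lie in $A$, which gives (i). Each vertex of $P$ has at least $T-k\ge T/2$ neighbors outside $P$, which gives (ii). A vertex of $A$ has all its neighbors in $P$, and hence has degree at most $k\le T$. It is therefore an isolated vertex of $\GI$, and must belong to $M$. As $P$ avoids $N(M)$, (iii) follows.

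By Lemma \ref{lem:iso}, it now suffices to show that the expected number of bad sequences is at most $1/n$. Fix $P$ and put $W=\sum_{v\in P}w_v$. Condition on any outcome of $G-P$ that satisfies (i). This determines $A$ and reveals nothing about the pairs that meet $P$. By \eqref{eq:p} and \eqref{eq:w},
\[
\sum_{v\in P}\sum_{u\in A}p_{uv}\ge a\delta W,\qquad \sum_{v\in P}\sum_{u\notin P}p_{uv}\le b\mu W .
\]
Put $\theta=a\delta/(2b\mu)<1$. Markov's inequality, applied to $(1+\theta)^X$ times the indicator of (iii), gives
\begin{align*}
\Pr[\text{(ii) and (iii)}\mid G-P]
&\le(1+\theta)^{-kT/2}\prod_{v\in P}\Big(\prod_{u\in A}(1-p_{uv})\prod_{u\notin A\cup P}(1+\theta p_{uv})\Big)\\
&\le(1+\theta)^{-kT/2}\,e^{-a\delta W+\theta b\mu W}=\prod_{v\in P}q_v,
\end{align*}
where $q_v=(1+\theta)^{-T/2}e^{-a\delta w_v/2}$. The edges inside $P$ are independent of (i)--(iii), so
\[
\Pr[P\text{ is bad}]\le\Pr[P\text{ is a path}]\prod_{v\in P}q_v .
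\]
The function $x^2e^{-a\delta x/2}$ is bounded for $x\ge0$, and $T\ge\sqrt{\log n}$ tends to infinity. Hence $b\,w_v^2q_v\le(1+\theta)^{-T/4}$ for all $v$. By Lemma \ref{lem:paths}, the expected number of bad sequences is at most $n(1+\theta)^{-kT/4}$. This is at most $1/n$ for $C=8/\log(1+\theta)$.
\end{proof}

It remains to treat $\beta\le2$, where the average weight is unbounded. Here we combine the same path count with a dense core, in the spirit of \cite{CL}.

\begin{lemma}\label{lem:dense}
Let $1<\beta\le2$. With probability $1-O(1/n)$, every component of $G$ has diameter $O(1)$.
\end{lemma}
\begin{proof}
Now $\gamma\ge1$, so $w_i\ge n/i$. Each pair in $U=\{i:i\le\sqrt n\}$ is thus an edge with probability at least $a$. Except with probability at most $n(1-a^2)^{|U|-2}=O(1/n)$, every two vertices of $U$ have a common neighbor. In that case any two vertices of $B=U\cup N(U)$ are within distance $4$.

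For $v\notin U$, let $q_v$ be the probability that $v$ has no neighbor in $U$, and put $x=\min\{w_v,n^{1/4}\}\ge1$. For $n^{1/4}\le i\le\sqrt n$ we have $p_{iv}\ge ax/i$, and the sum of $1/i$ over this range is at least $\frac15\ln n$. So $q_v\le n^{-ax/5}$. Also $w_v\le x^{4\gamma}$, because $w_v\le n^\gamma$. Therefore
\[
w_v^2q_v\le x^{8\gamma}n^{-ax/5}\le\big(e^{8\gamma}n^{-a/5}\big)^x\le n^{-a/6}.
\]
Set $q_v=0$ for $v\in U$, and let $k=\lceil12/a\rceil$. By independence of the edges and Lemma \ref{lem:paths}, the expected number of paths on $k$ vertices that avoid $B$ is at most $n(bn^{-a/6})^k=O(1/n)$.

Outside these two exceptional events, a shortest path meets $B$ only within five consecutive vertices, and each of its segments outside $B$ has fewer than $k$ vertices. So it has at most $2k+3$ vertices.
\end{proof}

We can now prove the main theorem. The procedure is summarized in Algorithm \ref{alg}.

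\begin{theorem}\label{thm:main}
For every fixed $\beta>1$, an MIS of $G_{sf}(\beta)$ can be computed in $O(\sqrt{\log n})$ rounds of the LOCAL model, with probability $1-O(1/n)$ over the graph and the random bits.
\end{theorem}
\begin{proof}
There are two cases.
\begin{itemize}
\item $\beta\le2$. By Lemma \ref{lem:dense}, gathering finds an MIS in $O(1)$ rounds with probability $1-O(1/n)$.
\item $\beta>2$. Let $T\ge\sqrt{2C\log n}$ be an even integer. By Lemma \ref{lem:low}, Phase I takes $O(T)$ rounds. By Lemma \ref{lem:key} with $k=T/2$, the components of $\GII$ have diameter less than $T/2$, so Phase II also takes $O(T)$ rounds. The total failure probability is $O(1/n)$. The smallest admissible $T$ is $O(\sqrt{\log n})$.\qedhere
\end{itemize}
\end{proof}

\begin{note}
The threshold $T=2\lceil\log^{2/3}n\rceil$ is admissible for large $n$, whatever the value of $C$. So the $O(\log^{2/3}n)$ bound of \cite{HTK}, and with it the $O(\log n/\log\log n)$ bound, requires no knowledge of $a$ or $b$.
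\end{note}

\begin{algorithm}[ht]
\caption{MIS on $G=G_{sf}(\beta)$ with degree threshold $T$}\label{alg}
\begin{algorithmic}
\If{$\beta\le2$}
  \State Gather each component of $G$ and output its greedy MIS.
\Else
  \State Phase I: compute an MIS $M$ on the vertices of degree at most $T$ (Lemma \ref{lem:low}).
  \State Phase II: gather each component of $G-(M\cup N(M))$ and find its greedy MIS.
  \State Output the union of these sets with $M$.
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Computing an MIS in $\poly(\log\log n)$ rounds}\label{sec:fast}
With a larger threshold, Phase II disappears. To exploit this we quote a faster algorithm for Phase I, which plays no part in Theorem \ref{thm:main}. It combines \cite{BEPS} with \cite{RG}; see \cite{GHMN} for this statement and a complete analysis.

\begin{theorem}[\cite{BEPS,RG,GHMN}]\label{thm:cited}
On any $n$-vertex graph of maximum degree at most $\Delta$, an MIS can be computed in $O(\log^2\Delta)+\poly(\log\log n)$ rounds of the LOCAL model w.h.p.
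\end{theorem}

\begin{theorem}\label{thm:fast}
For every fixed $\beta>1$, an MIS of $G_{sf}(\beta)$ can be computed in $\poly(\log\log n)$ rounds of the LOCAL model w.h.p.
\end{theorem}
\begin{proof}
For $\beta\le2$, use Lemma \ref{lem:dense}. For $\beta>2$, apply Lemma \ref{lem:key} with $k=1$ and $T=\lceil C\log n\rceil$. With probability $1-O(1/n)$, the graph $\GII$ has no vertices, so every MIS of $\GI$ is an MIS of $G$. To find one, apply Theorem \ref{thm:cited} with $\Delta=T$ to $\GI$, padded with isolated vertices to have $n$ vertices.
\end{proof}

\section{Conclusion and future works}\label{sec:end}
For $\beta>2$, solving the low-degree vertices first reduces the analysis of distributed MIS on $G_{sf}(\beta)$ to a count of paths. The power law enters only through \eqref{eq:w}. Both round bounds therefore hold for any weights that satisfy \eqref{eq:w} with a constant $\mu$, provided the edges are independent and satisfy \eqref{eq:p}.

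We have not determined the optimal number of rounds for $\beta>2$. It is natural to ask whether the $\Omega(\log\log n/\log\log\log n)$ lower bound for hyperbolic random graphs \cite{MRSS} holds here, and whether it can be matched. Gathering uses long messages, so an equally short argument for messages of $O(\log n)$ bits would also be of interest.

\end{document}
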